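# Bose–Einstein Condensation in the Large Deviations of Tandem Queues without a Product Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav and Kafri showed that an overflow in a long line of exponential servers may display Bose–Einstein condensation (BEC): at a critical density, the rate function becomes affine and the slowest server acquires a macroscopic queue. We ask what remains of this when the service times are not exponential, so that the product form of the steady state is lost. The arrivals are Poisson, and the service law is a fixed, non-degenerate, light-tailed distribution, rescaled at each site. Its moment generating function is assumed to diverge at the edge of its domain.

We first show that the mean population at any admissible fugacity is within constant factors of that of an ideal Bose gas, uniformly in the number and the order of the servers. For bounded i.i.d. rates, it follows that the condition for an eventually affine rate function does not depend on the service law. We then show that the jam, in general, does not appear at the critical density. If a certain explicit inequality holds, it forms earlier, at the entrance. This happens even for identical servers and, in a solvable example, at a point where the rate function is analytic. If the inequality is reversed, the slowest server comes first, and the rates satisfy a moment condition, then there is a range of supercritical densities with no macroscopic queue at all.

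## 1. Introduction

A system that never condenses in its typical states may do so when it is conditioned on a rare event. This effect has been found in ideal gases, in Gaussian fields and in sums of independent random variables [1, 2, 3]. It has a concrete meaning for a line of servers, where the rare event is an overflow and the condensate is a traffic jam. Merhav and Kafri [1] analyzed such a line with exponential service times, whose steady state is that of an ideal Bose gas. They found that when very slow servers are scarce, there is a critical density at which two things happen together: the rate function becomes affine, and the excess customers start to gather at the slowest server. Closed systems with random rates condense by the same mechanism [4, 5].

That analysis relies on the product form, which is special to exponential service. In this paper, we ask whether the two effects survive for other service laws, and whether they still occur together.

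For a fixed number of general servers, decay rates and most likely overflow paths are known [6, 7, 8]. A critical density, however, arises only when the number of servers grows with the threshold, and then one faces a problem of last-passage percolation [9]. In that setting, upper-tail rate functions are known to exist for general i.i.d. weights [10], and the typical behavior has been studied for general weights with random rows [11]. The closest work is that of Emrah and Janjigian [12], who computed rate functions, including some with affine pieces, for exponential weights with random parameters. Departure times under upper-tail conditioning have also been described for exponential weights [13]. In the physics literature, the effect of memory on condensation has been examined for typical states of zero-range processes [14]. We are not aware of an earlier condensation criterion, or a description of the jam, for a long line of general servers.

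Our results fall into two parts. The first concerns the rate function, and it shows that the criterion of [1] is universal. In place of an exact solution, we use an information-theoretic argument: the error of the Bose gas approximation is expressed as the probability of correct decoding in a segmentation problem. The second part concerns the dominant configurations. Here the exponential law turns out to be a borderline case, which separates service laws that jam before the critical density from those that do not.

Section 2 defines the model and states the results. Section 3 treats the rate function, and Section 4 the configurations. Section 5 contains applications, including a solvable example. Some estimates are deferred to the Appendix.

## 2. Illustration and Statement of the Results

Customers arrive as a Poisson process of rate $\alpha$ and visit the sites $1,\dots,M$ in this order. Each site is a first-come first-served server with an unlimited buffer. All service times are independent, and those at site $i$ are distributed as $S/\mu_i$. The following assumptions hold throughout.

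* The rates $\mu_i$ lie in a bounded interval $[\mu_*,\bar\mu]$, with $\mu_*>\alpha$.
* The random variable $S$ is positive and non-constant, with mean $\langle S\rangle=1$.
* For some $x_\infty\in(0,\infty]$, the function $m(x)=\langle e^{xS}\rangle$ is finite for $x<x_\infty$ and tends to infinity as $x\uparrow x_\infty$.

Bounded laws, gamma laws and finite mixtures of exponentials are all covered. Let $n_i$ be the steady-state number of customers at site $i$, and let $N=\sum_i n_i$. The event of interest is $\mathbf X=\{N\ge MU\}$.

Let $\zeta(\mu)$ denote the unique solution $z>1$ of
$$m\big(\alpha(z-1)/\mu\big)=z,\tag{1}$$
and put $z_i=\zeta(\mu_i)$, $p_i=1/z_i$ and $z_*=\zeta(\mu_*)$. For exponential service, $p_i=\alpha/\mu_i$, and the $n_i$ are independent geometric variables with parameters $p_i$. In general, they are neither independent nor geometric. Nevertheless, the Bose formula stays correct up to constants.

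**Theorem 1.** *There are constants $c,C>0$, depending only on $\alpha$, $\mu_*$, $\bar\mu$ and the law of $S$, such that for every $M$, every choice of the rates, and every $1\le z<\min_i z_i$,*
$$c\sum_{i=1}^M\frac{zp_i}{1-zp_i}\;\le\;\frac{\langle Nz^N\rangle}{\langle z^N\rangle}\;\le\;C\sum_{i=1}^M\frac{zp_i}{1-zp_i}.\tag{2}$$

To take the thermodynamic limit, let $\mu_2,\mu_3,\dots$ be i.i.d. with a law $g$ whose support contains $\mu_*$. A point mass is allowed, and $\mu_1\in[\mu_*,\bar\mu]$ is arbitrary. Probabilities are computed with the rates held fixed. All limit statements hold for almost every sequence of rates.

**Theorem 2.** *For $0\le s<s_*\equiv\ln z_*$, the limit $\Phi(s)=\lim_M M^{-1}\ln\langle e^{sN}\rangle$ exists. It is non-random, independent of $\mu_1$, and strictly convex. For every $U>0$,*
$$J(U)\equiv-\lim_{M\to\infty}\frac1M\ln\Pr\{\mathbf X\}=\sup_{0\le s<s_*}[sU-\Phi(s)].\tag{3}$$
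*The critical density $U_c\equiv\Phi'(s_*-)$ is finite if and only if*
$$\int\frac{g(d\mu)}{\mu-\mu_*}<\infty.\tag{4}$$

By strict convexity of $\Phi$, the function $J$ is continuously differentiable. It vanishes up to $U_{\min}\equiv\Phi'(0+)$ and increases strictly thereafter. Its slope tends to $s_*$, and equals $s_*$ exactly when $U\ge U_c$. Thus $J$ is eventually affine if and only if (4) holds, whatever the law of $S$.

To describe the configurations, define
$$\lambda=\alpha e^{J'(U)},\qquad \lambda_*=\alpha z_* .$$
Informally, the overflow is produced by a rush of arrivals at rate $\lambda$. Meanwhile, a front of unusually long services moves from the entrance to the exit and holds back the departures. Behind the front, the servers work normally. For $U\ge U_c$, the rate of the rush saturates at $\lambda_*$, and the front can linger at the slowest server.

For exponential service, $\lambda_*=\mu_*$. The rush then never overloads a server, and a queue left at the slowest one neither grows nor drains. If $\lambda_*>\mu_*$, the rush overloads the line before it saturates. If $\lambda_*<\mu_*$, a queue left at the slowest server drains while the front travels to the exit.

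In the next statement, probabilities are conditional on $\mathbf X$, and $o(M)$ denotes a quantity whose ratio to $M$ tends to zero in probability.

**Theorem 3.**

*(a) Let $U_{\min}<U<U_c$. Put $\lambda_0=\lambda$ and $\lambda_i=\min\{\lambda,\mu_1,\dots,\mu_i\}$. There are a constant $C$ and a random variable $K$, satisfying $MU\le K\le CM$ with probability tending to one, such that*
$$\max_{1\le i\le M}\Big|n_i-K\,\frac{\lambda_{i-1}-\lambda_i}{\lambda}\Big|=o(M).\tag{5}$$

*(b) Suppose that $\mu_1=\mu_*$ and that*
$$\int\frac{g(d\mu)}{(\mu-\mu_*)^{\beta}}<\infty\quad\text{for some }\beta>1.\tag{6}$$
*Let $U\ge U_c$. Then $\max_{i\ge2}n_i=o(M)$, and*
$$n_1\ge MU\Big(1-\frac{\mu_*}{\lambda_*}\Big)-o(M)\quad\text{if }\lambda_*>\mu_*,$$
$$n_1\le M\Big[U-\frac{\mu_*}{\lambda_*}U_c\Big]^++o(M)\quad\text{if }\lambda_*\le\mu_*.$$
*In both cases, $n_1\ge M(U-U_2)$ with probability tending to one, where the constant $U_2$ does not depend on $U$.*

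The resulting phases are listed at the end of Section 4.

## 3. The Rate Function

For a fugacity $z>1$, we always write
$$\theta=\alpha(z-1),\qquad m_i=m(\theta/\mu_i),\qquad q_i=m_i/z,\qquad \epsilon_i=1-q_i .$$
As a function of $\theta$, $\ln q_i$ is strictly convex, vanishes at the origin with a negative slope, and tends to infinity. Hence (1) has a unique root $z>1$, and this root is simple. By the implicit function theorem, $\zeta$ is smooth with $\zeta'>0$.

Fix any $z_0\in(1,z_*)$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors. Until the end of Section 3.3, these constants do not depend on $M$, on the rates, or on $z\in[z_0,\min_i z_i)$. By compactness, and because $S$ is not constant, there are $\kappa<1$ and $\eta_0>0$ such that, in this range,
$$\epsilon_i\asymp z_i-z,\qquad \frac{m(\theta/2\mu_i)}{\sqrt{m_i}}\le\kappa,\qquad \frac{2\sqrt z}{1+z}\le\kappa,\qquad m\Big(\frac{\theta+\eta_0}{\mu_i}\Big)\le C.\tag{7}$$

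### 3.1. Paths and skeletons

Observe the system at time $0$, and number the customers backward in time. Customer $k\ge1$ arrived at time $-\Gamma_k$, where $\Gamma_k=A_1+\dots+A_k$ and the $A_k$ are i.i.d. exponential with rate $\alpha$. Its service time at site $i$ is $S_{k,i}$, regarded as the entry in column $k$ and row $i$ of an array. The departure times satisfy
$$D_i(k)=\max\{D_{i-1}(k),D_i(k+1)\}+S_{k,i},\qquad D_0(k)=-\Gamma_k .$$
The steady state is given by the standard solution of this recursion [6, 7],
$$D_i(k)=\max_\pi\,[S(\pi)-\Gamma_{k_0}].\tag{8}$$
Here a *path* $\pi$ is a sequence $k_0\ge k_1\ge\dots\ge k_i=k$. It occupies the columns $k_j,\dots,k_{j-1}$ of row $j$, and $S(\pi)$ is the sum of its entries.

Fix $n\ge1$, and consider the paths that end at column $n$ of row $M$. Put
$$\ell_i=k_{i-1}-k_i,\qquad L=\sum_i\ell_i,\qquad W(\pi)=S(\pi)-(\Gamma_{n+L}-\Gamma_n).$$
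The sojourn time of customer $n$ is $T=\max_\pi W(\pi)$. It is independent of $\Gamma_n$, its law does not depend on $n$, and $\{N\ge n\}=\{T>\Gamma_n\}$. Therefore $N$ is distributed as a Poisson variable with the random mean $\alpha T$, which is the distributional form of Little's law [15]. In particular,
$$f(z)\equiv\langle z^N\rangle=\langle e^{\theta T}\rangle.\tag{9}$$
For a single path,
$$\langle e^{\theta W(\pi)}\rangle=\prod_i m_iq_i^{\ell_i}.\tag{10}$$
So if the maximum over paths were replaced by a sum, the $\ell_i$ would be the occupation numbers of an ideal Bose gas. Our task is to control this replacement.

Since (10) is summable over $\pi$, the maximum is attained. We denote by $\hat\pi$ a maximizer, chosen by a fixed rule. The Chernoff bound with (10) at $z=z_0$ also shows that for every $t>0$ there is a $C_0$ such that
$$\sum_{\pi:\,L>C_0M}\Pr\{W(\pi)>0\}\le C^Me^{-cC_0M}\le e^{-tM}.\tag{11}$$

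A *block* $B$ is an interval of sites. Let $G_B(l)$ be the largest total service time of a path that crosses the rows of $B$, ends in a given column, and has $\sum_{i\in B}\ell_i=l$. Given $G_B(l)$, let $Y_B(l)+l$ be Poisson with mean $\alpha G_B(l)$. Define
$$w_B(l)=z^{-l}\langle e^{\theta G_B(l)}\rangle=\langle z^{Y_B(l)}\rangle,\qquad h_B(z)=\sum_{l\ge0}w_B(l)\ge1 .$$
For a single site, $w_i(l)=m_iq_i^l$. For adjacent blocks, bounding a maximum by a sum shows that $w_{B\cup B'}$ is at most the convolution $w_B*w_{B'}$. Hence $h_{B\cup B'}\le h_Bh_{B'}$.

Given a partition of the sites into blocks, the *skeleton* of a path is the vector $\gamma=(L_B)$, where $L_B=\sum_{i\in B}\ell_i$. Let $W_\gamma$ be the maximum of $W$ over the paths with skeleton $\gamma$. Then $T=\max_\gamma W_\gamma$, and
$$\langle e^{\theta W_\gamma}\rangle=\prod_Bw_B(L_B),\qquad \Pr\{W_\gamma>\Gamma_n\}=\Pr\Big\{\sum_BY_B(L_B)\ge n\Big\}\le\Pr\{N\ge n\},\tag{12}$$
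where the $Y_B$ are independent. The second identity holds even conditionally on the service times, since its left side requires at least $n+L$ arrivals in a time interval of length $\sum_BG_B(L_B)$.

### 3.2. The cost of cutting the line

Let $\omega$ denote all the interarrival and service times, with law $P$. Let $Z=\prod_Bh_B$, and define a joint probability law
$$Q(\gamma,d\omega)=Z^{-1}e^{\theta W_\gamma}P(d\omega).$$
Under $Q$, the $L_B$ are independent, with laws $w_B/h_B$. Given $\gamma$, the variables $A_{n+1},\dots,A_{n+L}$ have rate $\alpha z$ instead of $\alpha$. If $\{i\}$ is a block, then given $\gamma$, the entries of row $i$ are independent. Those on the path are tilted by the factor $e^{\theta S_{k,i}}$, and the others keep their original law.

Think of $\gamma$ as a message and of $\omega$ as the output of a channel. Then
$$\frac fZ=\mathrm E_Q\max_{\gamma'}Q(\gamma'|\omega)$$
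is the probability that the optimal decoder is correct. This way of comparing a maximum with a sum is borrowed from the theory of scan statistics [16]. By Jensen's inequality (cf. [17]),
$$0\le\ln(Z/f)\le H(\gamma|\omega),\tag{13}$$
where $H$ denotes conditional entropy under $Q$.

We bound such entropies by Bhattacharyya coefficients. Suppose that a discrete message $x$ produces an observation with law $P_x$, the laws $P_x$ being mutually absolutely continuous. For any positive weights $u(x)$,
$$H(x\,|\,\text{observation})\le2\,\mathrm E\ln\sum_{x'}\frac{u(x')}{u(x)}\int\sqrt{dP_x\,dP_{x'}}.\tag{14}$$
To see this, bound the entropy by the cross-entropy with the trial posterior proportional to $u(x')^2dP_{x'}$. Then use $\sum a_j\le(\sum\sqrt{a_j})^2$, and apply Jensen's inequality to the average over the observation. The same computation shows that the trial posterior is normalizable whenever the right side is finite.

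First take $x=L$ and $u=1$, and observe the interarrival times. By (7), the integral in (14) is at most $\kappa^{|L-L'|}$, so $H(L|\omega)\le C$. For the partition with a single block, (13) now gives
$$f\le h_{[1,M]}\le Cf.\tag{15}$$

Next, let $0<\epsilon\le1$, and suppose that the set of slow sites $\mathcal I=\{i:\epsilon_i\le\epsilon\}$ is not empty. Partition the line into the single sites of $\mathcal I$ and the maximal intervals of its complement. We claim that
$$\ln(Z/f)\le C\big(|\mathcal I|+\epsilon^2M\big).\tag{16}$$

We decode $\gamma$ from the exit toward the entrance. For $i\in\mathcal I$, let $B_i$ be the interval of the complement that begins at $i+1$, and put $b=L_{B_i}$. If there is no such interval, put $B_i=\emptyset$ and $b=0$. Once the skeleton downstream of $\{i\}\cup B_i$ is known, so is the column where the path leaves $\{i\}\cup B_i$. Counted from that column, row $i$ is tilted exactly on the interval $I=[b,b+\ell_i]$. The variables $b$ and $\ell_i$ are independent of each other and of the downstream skeleton.

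Apply (14) to the message $I$, with row $i$ as the observation and $u(I)=(1+b)^{-2}$. By (7), the integral is at most $\kappa^{|I\triangle I'|}$. If $I'$ meets $I$, then $|I\triangle I'|$ is the sum of the distances between corresponding endpoints, and $u(I')/u(I)\le(1+|b-b'|)^2$. These terms add up to at most $C$. The terms with $I'$ disjoint from $I$ add up to at most $C(1+b)^2\kappa^{\ell_i}$.

Now use $\ln(1+x)\le8x^{1/8}$, together with $Q\{\ell_i=l\}\le\epsilon$ for all $l$. The entropy of this decoding step is at most
$$C+16\,\mathrm E_Q(1+b)^{1/4}\;\mathrm E_Q\kappa^{\ell_i/8}\le C+C\epsilon\,(1+\mathrm E_Qb)^{1/4}.$$
Every $j\in B_i$ has $q_j\le e^{-\epsilon}$. Therefore
$$e^{\epsilon\mathrm E_Qb/2}\le\mathrm E_Qe^{\epsilon b/2}\le\prod_{j\in B_i}\frac{m_j}{1-q_je^{\epsilon/2}}\le(C/\epsilon)^{|B_i|},$$
so that $\mathrm E_Qb\le C|B_i|/\epsilon^2$. The step thus costs at most
$$C+C(\epsilon^2|B_i|)^{1/4}\le C(1+\epsilon^2|B_i|).$$
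After all these steps, at most one block remains, at the entrance, and its entry in $\gamma$ is determined by $L$. The chain rule for entropy, with $H(L|\omega)\le C$ and (13), proves (16).

### 3.3. Proof of Theorem 1

Let $\langle\cdot\rangle_z$ denote expectation under $e^{\theta T}P/f$, and let $\ell_i$ and $L$ refer to $\hat\pi$ inside such expectations. For any non-negative function $F$ of the skeleton,
$$\langle F\rangle_z\le\ln\langle e^F\rangle_z\le\ln(Z/f)+\ln\mathrm E_Qe^F.\tag{17}$$
We combine this with (16) at each scale $\epsilon=2^{-r}$, $r\ge0$, for which $\mathcal I_r=\{i:\epsilon_i\le2^{-r}\}$ is not empty. Note that
$$\sum_r2^r|\mathcal I_r|\asymp\sum_i1/\epsilon_i\ge M .$$

*Upper bound.* For $i\in\mathcal I_r\setminus\mathcal I_{r+1}$, we have $\mathrm E_Qe^{\epsilon\ell_i/4}\le\epsilon/(1-e^{-\epsilon/4})\le5$. Take $F$ to be $\epsilon/4$ times the sum of these $\ell_i$. Then (16) and (17) give
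$$\sum_{i\in\mathcal I_r\setminus\mathcal I_{r+1}}\langle\ell_i\rangle_z\le C\big(2^r|\mathcal I_r|+2^{-r}M\big).$$
Summing over $r$, we get $\langle L\rangle_z\le C\sum_i1/\epsilon_i$.

*Lower bound.* For $0<\delta<1$, let $V_r$ be the number of sites $i\in\mathcal I_r$ with $\ell_i+1\le\delta2^r$. Under $Q$, these events are independent, each with probability at most $\delta$. Hence $\mathrm E_Q\delta^{-V_r}\le2^{|\mathcal I_r|}$. Take $F=V_r\ln(1/\delta)$, with $\delta$ a sufficiently small constant, to obtain
$$\langle V_r\rangle_z\le\tfrac12\big(|\mathcal I_r|+4^{-r}M\big).$$
On the other hand, summing a geometric series for each site gives
$$\sum_r2^r(|\mathcal I_r|-V_r)\le2(L+M)/\delta .$$
Taking expectations and recalling the upper bound, we conclude that $\langle L\rangle_z+M\asymp\sum_i1/\epsilon_i$.

*From $L$ to $T$.* By (7), replacing $\theta$ by $\theta/2$ turns $q_i$ into a number no larger than $\kappa$. Sum (10) over all paths, once at $\theta+\eta_0$ and once at $\theta/2$. For a large $C'$ and a small $c'$, this gives
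$$\langle e^{(\theta+\eta_0)T-C'L}\rangle\le C^M,\qquad\langle e^{\theta T/2+c'L}\rangle\le C^M,$$
where $L$ again refers to $\hat\pi$. Since $f\ge1$, Jensen's inequality yields
$$\eta_0\langle T\rangle_z\le C'\langle L\rangle_z+CM,\qquad c'\langle L\rangle_z\le\tfrac\theta2\langle T\rangle_z+CM .$$
Also, $\langle T\rangle_z\ge\langle T\rangle\ge M/\bar\mu$. Hence $\langle T\rangle_z\asymp\sum_i1/\epsilon_i$.

By (9), the middle member of (2) equals $\alpha z\langle T\rangle_z$. The first relation in (7) therefore proves (2) for $z\ge z_0$. For $1\le z\le z_0$, all members of (2) are of order $M$, by monotonicity in $z$. Choosing $z_0=(1+z_*)/2$ completes the proof. ∎

### 3.4. Proof of Theorem 2

Fix $z=e^s\in(1,z_*)$. The numbers $\ln h_B$, for $B\subset[2,\infty)$, form a stationary subadditive family with $0\le\ln h_B\le C(z)|B|$. Kingman's theorem [18] gives, almost surely,
$$\frac1M\ln h_{[2,M]}\to\Phi(s)=\inf_{r\ge1}\Phi_r(s),$$
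where $r\Phi_r(s)$ is the average of $\ln h_B$ over the rates in a block of $r$ sites. Since $h_{[2,M]}\le h_{[1,M]}\le h_1h_{[2,M]}$, it follows from (15) that $M^{-1}\ln f$ has the same limit. By convexity, the convergence holds for all $s$ simultaneously.

Integrating (2) over $s$ and using the law of large numbers, we find that $\Phi$ is continuous on $[0,s_*)$ and that its one-sided derivatives satisfy
$$\Phi'(s\pm)\asymp\int\frac{e^s\,g(d\mu)}{\zeta(\mu)-e^s},$$
uniformly in $s$. Let $s\uparrow s_*$ and recall that $\zeta(\mu)-z_*\asymp\mu-\mu_*$. This gives the criterion (4).

By (9) and the last display, $\Phi$ is a convex, strictly increasing function of $\theta=\alpha(e^s-1)$. It is therefore strictly convex in $s$. The upper bound on $\Pr\{\mathbf X\}$ in (3) is the Chernoff bound, and the matching lower bound is proved in Appendix A. ∎

The assumption that $S$ is not constant cannot be dropped. With identical deterministic servers, no one waits beyond the first site. The middle member of (2) is then of order $M+1/(z_*-z)$, rather than $M/(z_*-z)$.

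## 4. The Dominant Configurations

We now prove Theorem 3. Constants may depend on $U$ unless stated otherwise. Let $n=\lceil MU\rceil$, let $\ell_i$ and $L$ refer to $\hat\pi$, and put $K=n+L$. Thus $K$ is the customer at which $\hat\pi$ starts.

By (11) with $t>J(U)$, we may assume that $L\le C_0M$. Since $J$ is strictly increasing beyond $U_{\min}$, we also have $N=n+o(M)$.

### 4.1. The conditioned arrivals and services

Call an interval $R$ of at most $\lceil\ln^2M\rceil$ sites a *window*. Partition the line into the single sites of $R$ and the remaining intervals, of which there are at most two. The number of skeletons with $L\le C_0M$ is $e^{O(\ln^3M)}$.

For $1<z<z_*$, let $Q_\gamma$ be the law with density proportional to $e^{\theta(W_\gamma-\Gamma_n)}$. For any event $E$,
$$\Pr\{\mathbf X,\ \hat\pi\text{ has skeleton }\gamma,\ E\}\le z^{-n}\langle e^{\theta W_\gamma}\rangle Q_\gamma(E)\le z^{-n}f(z)\,Q_\gamma(E)\prod_{i\in R}q_i^{\ell_i}.\tag{18}$$
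The last step uses (12) to compare $\gamma$ with the skeleton obtained by setting $\ell_i=0$ on $R$. We draw two conclusions.

**(F1)** *Uniformly in $k\le K$, $\Gamma_k=k/\lambda+o(M)$. Consider also all path segments that lie in a window and in the columns $1,\dots,K$. Uniformly over these segments, the total service time is obtained, up to $o(M)$, by replacing $S_{k,i}$ with $1/\mu_i$ off $\hat\pi$ and with $\sigma_i$ on $\hat\pi$. Here $\sigma_i=d\ln m_i/d\theta\ge1/\mu_i$, evaluated at $z=\lambda/\alpha$.*

Indeed, under $Q_\gamma$, the variables $A_1,\dots,A_K$ and the entries of the rows in $R$ are independent, with uniformly bounded exponential moments. Their means are the stated ones when $z=\lambda/\alpha$. There are $e^{O(\ln^3M)}$ sums to consider. For each $\eta>0$, each sum deviates from its mean by more than $\eta M$ with probability at most $2e^{-cM}$, where $c>0$ does not depend on $z$.

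If $U<U_c$, take $z=\lambda/\alpha$. Then $z^{-n}f(z)=e^{o(M)}\Pr\{\mathbf X\}$, and summing (18) over windows and skeletons proves (F1). If $U\ge U_c$, take $z$ so close to $z_*$ that $z^{-n}f(z)\le e^{cM/2}\Pr\{\mathbf X\}$ for large $M$, and that the means are within $\eta$ of their values at $z_*$. The same summation applies.

**(F2)** *Uniformly in $R$, $\sum_{i\in R}\ell_i=o(M)$. In case (a), $R$ ranges over all windows. In case (b), it ranges over the windows that exclude site 1.*

In case (a), this follows from (18), because at $z=\lambda/\alpha<z_*$ the $q_i$ are bounded away from one. Case (b) is treated in Appendix B. By (F2), the entries of $\hat\pi$ in these windows may be ignored when (F1) is applied.

We may also delete all customers older than $K$. To see this, let $k\le n$ in (8). A path that starts at a column $k_0>K$ must share an entry with $\hat\pi$. By the optimality of $\hat\pi$, replacing its initial part with that of $\hat\pi$ does not decrease its value. So the deletion leaves $D_i(k)$ unchanged for $k\le n$. It can only advance the other departures, and hence it changes each $n_i$ by at most $N-n=o(M)$.

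In the reduced system, for $0\le j<i$,
$$D_i(k)=\max_{k\le b\le K}\big[D_j(b)+G_{j,i}(b,k)\big],\tag{19}$$
where $G_{j,i}(b,k)$ is the largest service time of a path segment from column $b$ of row $j+1$ to column $k$ of row $i$.

### 4.2. No jam away from the entrance

Fix $\eta>0$, and let $i_0$ be the first site whose rate is at most $\mu_*+\eta$. By the Borel–Cantelli lemma, for large $M$ every $i\in(i_0,M]$ has a site $j<i$ with $\mu_j\le\mu_*+\eta$ and $i-j\le\lceil\ln^2M\rceil$.

Suppose that $n_i\ge1$. Let $k$ be the oldest customer at site $i$, and let $k'=k-n_i+1$ be the youngest. Then $D_j(k')\le0<D_i(k)$. If $b$ attains the maximum in (19), it follows that
$$\sum_{l=k'}^{b-1}S_{l,j}\le D_j(k')-D_j(b)<G_{j,i}(b,k).$$
By (F1), the left side is at least $(b-k')/\mu_j-o(M)$. By (F1) and (F2), the right side is at most $(b-k)/\mu_*+o(M)$. Consequently,
$$\max_{i>i_0}n_i\le\eta K/\mu_*+o(M).\tag{20}$$
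In case (b), $i_0=1$ for every $\eta$, so $\max_{i\ge2}n_i=o(M)$.

### 4.3. The entrance, below the critical density

Fix $i$. By (F1) and (F2), $G_{0,i}(b,k)=(b-k)/\min_{j\le i}\mu_j+o(M)$. Taking $j=0$ in (19), we are left with the maximum of an affine function of $b$. This gives, uniformly in $k\le K$,
$$D_i(k)=-\frac K\lambda+\frac{K-k}{\lambda_i}+o(M).$$
The customers at the sites $1,\dots,i$ are those with $D_i(k)>0$. Hence
$$n_1+\dots+n_i=K(1-\lambda_i/\lambda)+o(M).$$
This proves (5) for the finitely many sites $i\le i_0$. For $i>i_0$, we have $\lambda_{i-1}-\lambda_i\le\eta$, and (20) applies. Since $\eta$ is arbitrary, part (a) follows.

### 4.4. The entrance, above the critical density

Now $\lambda=\lambda_*$ and $\mu_1=\mu_*$, and $\ell_1$ may be macroscopic. Put
$$K'=K-\ell_1\ge n,\qquad y=(\lambda_*\sigma_1-1)\ell_1 .$$
Take $j=0$, $i=1$ and $k\le n$ in (19). By (F1), the bracket is, up to $o(M)$, a piecewise affine function of $b$. Its slope is $1/\mu_*-1/\lambda_*$ below $K'$ and $\sigma_1-1/\lambda_*$ above $K'$. This function is convex, so its maximum is at an endpoint:
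$$D_1(k)=\max\Big\{-\frac k{\lambda_*},\ \frac{y-K'}{\lambda_*}+\frac{K'-k}{\mu_*}\Big\}+o(M).$$
It follows that
$$n_1=\min\{n,x^+\}+o(M),\qquad x=\Big(1-\frac{\mu_*}{\lambda_*}\Big)K'+\frac{\mu_*}{\lambda_*}\,y.\tag{21}$$
The factor $\lambda_*\sigma_1-1$ is the derivative of $\ln q_1$ with respect to $s=\ln z$ at $s_*$, which is positive. Thus $y\ge0$. Together with $K'\ge n$, this gives the assertion for $\lambda_*>\mu_*$.

Next, apply (18) with $R=\{1\}$ and $s=s_*-\delta$. Use $J(U)=s_*U-\Phi(s_*-)$ and the first-order expansions of $\Phi$ and $\ln q_1$ at $s_*$. For any $\eta>0$, if $\delta$ is small enough and $M$ is large, the conditional probability of each skeleton with $L\le C_0M$ is at most
$$\exp\big\{\delta\,[M(U-U_c+\eta)-y]\big\}.$$
Hence $y\le M(U-U_c)+o(M)$. If $\lambda_*\le\mu_*$, the coefficient of $K'$ in (21) is not positive, and so
$$x\le\Big(1-\frac{\mu_*}{\lambda_*}\Big)MU+\frac{\mu_*}{\lambda_*}M(U-U_c)+o(M)=M\Big(U-\frac{\mu_*}{\lambda_*}U_c\Big)+o(M),$$
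as asserted.

Finally, let $\hat G$ be the service time that $\hat\pi$ collects in the rows $2,\dots,M$. On $\mathbf X$,
$$0<D_M(n)=\frac{y-K'}{\lambda_*}+\hat G+o(M),$$
so $x\ge n-\mu_*\hat G-o(M)$. Appendix B provides constants $C_1$ and $C_2$, independent of $U$, such that $\hat G\le C_2M$ with probability tending to one whenever $U\ge C_1$. Taking $U_2=\max\{C_1,\mu_*C_2+1\}$ completes the proof of Theorem 3. ∎

### 4.5. The phases

Let $\rho=\alpha/\mu_*$. Evaluating both sides of (1) at $\mu=\mu_*$ and $z=1/\rho$ shows that
$$\lambda_*>\mu_*\iff\langle e^{(1-\rho)S}\rangle<1/\rho,\tag{22}$$
and likewise with both inequalities reversed. The exponential law gives equality. In the following list, $U>U_{\min}$ and the slowest server comes first. When $U_c$ is finite, we also assume (6).

**Early condensation ($\lambda_*>\mu_*$).** Let $U_1$ be the right derivative of $\Phi$ at $\ln(1/\rho)$, so that $\lambda>\mu_*$ exactly when $U>U_1$. By strict convexity, $U_1<U_c$, and $U_1$ is finite even when $U_c$ is not. There is a macroscopic queue if and only if $U>U_1$.

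**No condensation ($\lambda_*\le\mu_*$ and $U_c=\infty$).** There is no macroscopic queue at any density.

**Late condensation ($\lambda_*<\mu_*$ and $U_c<\infty$).** The rate function is affine from $U_c$ onward, yet all queues remain $o(M)$ up to the strictly larger density $U_c\mu_*/\lambda_*$. A macroscopic queue is present for all sufficiently large $U$.

In the last case, we have bounded the onset of the jam but have not located it exactly. Note also that placing the slowest server first, which is harmless under a product form, is a real restriction in Theorem 3(b). Theorems 1, 2 and 3(a) do not need it.

## 5. Applications

The first application is a line of identical transmission links, where each packet requires a fixed overhead $d>0$ followed by an exponential time of rate $v$. Thus $1/\mu=d+1/v$, and $U_c=\infty$ by (4). With $\delta=\mu d$ and $0<x<1$,
$$m(x)=\frac{e^{\delta x}}{1-(1-\delta)x}<\frac1{(1-\delta x)\big(1-(1-\delta)x\big)}<\frac1{1-x}.$$
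By (22), any positive overhead leads to early condensation.

This example can be solved. Every path with $L=l$ collects the same overhead, $(l+M)d$. Hence $h_{[1,M]}(z)$ equals $e^{\theta dM}$ times the corresponding quantity for exponential servers of rate $v$, with fugacity and arrival rate
$$z'=ze^{-\theta d},\qquad a=\theta/(z'-1).$$
The condition $1<z<z_*$ ensures that $0<a<v-\theta$. Applying (15) to both systems, and the product form to the exponential one, we get
$$\Phi(s)=\theta d+\ln\frac{v-a}{v-a-\theta}.\tag{23}$$
This function is analytic on $(0,s_*)$. Since it is convex and increasing in $\theta$, it satisfies $\Phi''\ge\Phi'>0$. Therefore $J$ is analytic on all of $(U_{\min},\infty)$.

The size of the jam is explicit as well. We have $\Pr\{\mathbf X,\,L=l\}\le z^{-n}w_{[1,M]}(l)$. For small $|t|$, the growth rate of $\sum_lw_{[1,M]}(l)e^{tl}$ is given by (23) with $z'$ replaced by $z'e^{-t}$. At $z=\lambda/\alpha$, the Chernoff bound shows that $L/M$ converges in conditional probability to the derivative of this rate at $t=0$. Substituting in (5),
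$$\frac{n_1}M\to\Big[1-\frac\mu\lambda\Big]^+\Big[U+\frac{a(a+\theta)}{(v-a)(v-a-\theta)}\Big].$$
For instance, $\alpha=d=1/2$ and $v=2$ give $U_{\min}=0.625$ and $U_1\approx2.56$. A condensate thus appears in a line with no disorder, at a density where the rate function has no singularity of any order.

The second application concerns gamma service with shape $k$, for which $m(x)=(1-x/k)^{-k}$. For $x>0$, this decreases strictly in $k$ wherever it is finite. So at every load, (22) holds for $k>1$ and is reversed for $k<1$. In particular, a long line of identical gamma servers jams at some overflow density if and only if $k>1$.

The third application concerns the location of the bottleneck. Suppose that (22) holds and that $U_1<U<U_c$. Let all the rates, including $\mu_1$, be drawn from a law with $g([\mu_*,\mu_*+x])\propto x^\chi$ on $[\mu_*,\bar\mu]$, where $\chi>0$ and $\bar\mu\ge\lambda$. By (5), the jam is shared among the servers that are slower than the rush and than all their predecessors. Their shares are $(\lambda_{i-1}-\lambda_i)/(\lambda-\mu_*)$.

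At each such server, $\lambda_i-\mu_*$ is multiplied by an independent factor with distribution function $x^\chi$ on $[0,1]$. The non-zero shares therefore follow the stick-breaking law GEM$(\chi)$, and in decreasing order they are Poisson–Dirichlet. The index of the slowest of the $M$ servers tends to infinity, so that server holds only $o(M)$ customers. In this regime, the large buffers are needed near the entrance, and not at the server with the highest utilization.

## Appendix

### A. The lower bound in Theorem 2

We need the following form of the Cramér–Lundberg estimate. For a fixed site $i$ and all integers $j$,
$$\sum_{0\le l\le Cj^+}\Pr\{Y_i(l)\ge j\}\ge c\,z_i^{-j^+}.\tag{A.1}$$
For $j\le0$, the term $l=0$ suffices. For $j\ge1$, realize $Y_i(l)-1$ as a random walk with $l+1$ steps. A step $\xi$ satisfies $\langle z_i^\xi\rangle=1$, and after tilting by $z_i^\xi$ it has a positive mean and a finite variance.

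By Lorden's inequality [19], the mean overshoot of the tilted walk over any non-negative level is at most $\mathrm E(\xi^+)^2/\mathrm E\xi$. Wald's identity and Markov's inequality then show that, with tilted probability at least $1/2$, the process $Y_i(l)$ first exceeds $j$ at some $l\le Cj$, and with a value at most $j+C$. Undoing the tilt gives (A.1).

Fix $r\ge2$. Cut $[2,M]$ into blocks of $r$ sites, and set $\ell_i=0$ at site 1 and at the leftover sites. Let $\nu_B(j)=\sum_l\Pr\{Y_B(l)=j\}$. This is a measure on the integers with generating function $h_B$. Let $\nu$ be the convolution of the $\nu_B$.

There are at most $e^{CM(\ln r)/r}$ skeletons with $L\le C_0M$. Since $Y_i(0)\ge0$, (11) and (12) give
$$\nu[MU,\infty)\le e^{CM(\ln r)/r}\Pr\{\mathbf X\}+e^{-tM},$$
with $C$ independent of $r$. Let $J$ denote the supremum in (3), and take $t>J$. It suffices to show that
$$\liminf_M M^{-1}\ln\nu[MU,\infty)\ge-J$$
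for each $r$, and then to let $r\to\infty$.

For $s\in(0,s_*)$, the measure $e^{sj}\nu(j)$ has total mass $e^{M\Phi_r(s)+o(M)}$. Once normalized, it is the law of a sum of independent variables with bounded variances, and its mean is $M\Phi_r'(s)+o(M)$. By Chebyshev's inequality, for every $\eta>0$,
$$\nu\big[M(\Phi_r'(s)-\eta),\infty\big)\ge\exp\{M[\Phi_r(s)-s\Phi_r'(s)-s\eta]-o(M)\}.\tag{A.2}$$
The function $\Phi_r$ is smooth and convex, and $\Phi_r\ge\Phi$. Moreover, $\Phi_r'(0+)=-\infty$, because $h_B\ge\sum_lz^{-l}$. If $\Phi_r'(s)=U+\eta$ for some $s$, the exponent in (A.2), divided by $M$, is asymptotically at least $-J-2\eta s_*$.

Otherwise, $\Phi_r'<U+\eta$ everywhere, and we take $s=s_*-\eta$. Set aside one block containing a site with $\ln z_i\le s_*+\eta$. This does not affect (A.2). By (A.1) and $\nu_B[j,\infty)\ge\nu_i[j,\infty)$, that block supplies the deficit $j=\lceil M(U+\eta-\Phi_r'(s))\rceil$ with weight at least $cz_i^{-j}$. The total exponent, divided by $M$, is then at least
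$$\Phi_r(s)-sU-O(\eta)\ge-J-O(\eta).$$
Letting $\eta\to0$ finishes the proof.

### B. Two estimates above the critical density

Assume the hypotheses of Theorem 3(b), and put $\Delta=\min_{2\le i\le M}(z_i-z_*)$. By (6) and the law of large numbers, for large $M$,
$$\sum_{i=2}^M\frac1{z_i-z_*}\le CM,\qquad M\Delta\ge cM^{1-1/\beta}.\tag{B.1}$$

*Proof of (F2).* Fix $\eta>0$ and a window $R\subset[2,M]$. Partition the line into the single sites of $\{1\}\cup R$ and the remaining intervals. Consider a skeleton with $L\le C_0M$ and $\sum_{i\in R}\ell_i\ge\eta M$. Split the sum in (12) into the part $Y'$ that comes from $\{1\}\cup R$ and the remainder $Y''$. Note that $Y''\ge-C_0M$.

At $z=z_*$, we have $q_1=1$, and $q_i\le1-c\Delta$ on $R$. Thus
$$\langle z_*^{Y'}\rangle\le z_*^{|R|+1}e^{-c\eta\Delta M},\qquad\langle z_0^{Y'}\rangle\le z_0^{|R|+1}e^{-c\eta M}.$$
Use the Chernoff bound with the first estimate for $j\ge0$, and with the second for $j<0$. There are $\eta',c'>0$ such that, for large $M$,
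$$\Pr\{Y'\ge j\}\le e^{-c'\Delta M}z_*^{-j^+}\quad\text{for all }j\ge-\eta'M .$$
We apply this with $j=n-Y''$. By (A.1) for site 1, and then (12),
$$\big\langle z_*^{-(n-Y'')^+}\big\rangle\le C\sum_{l\le CM}\Pr\{Y_1(l)+Y''\ge n\}\le CM\Pr\{\mathbf X\}.$$
For the excluded values of $j$, (12) and the strict increase of $J$ give
$$\Pr\{Y''>n+\eta'M\}\le\Pr\{N>n+\eta'M\}\le e^{-cM}\Pr\{\mathbf X\}.$$
So the conditional probability of this skeleton is at most $CMe^{-c'\Delta M}+e^{-cM}$. By (B.1), the sum over all $e^{O(\ln^3M)}$ windows and skeletons tends to zero.

*Proof of the bound on $\hat G$.* Use the two blocks $\{1\}$ and $B=[2,M]$, and put $h=h_B(z_*)$. Define a law $\tilde Q$ of triples $(l,G,Y)$ as follows: take the counting measure in $l$ times the law of $(G_B(l),Y_B(l))$, and weight it by $z_*^Y/h$.

Apply (15) and Theorem 1 to the line $B$, for fugacities between $z_*$ and $z_*+\Delta/2$. With (B.1), this gives
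$$h_B(z_*+\Delta/2)\le Ce^{C\Delta M}h .$$
By the Chernoff bound, $\tilde Q\{Y>C_1M\}\le Ce^{-\Delta M}$ for a large constant $C_1$.

Next, for a small fixed $\eta>0$, summing over paths gives
$$\sum_l\big\langle z_0^{Y_B(l)}e^{\eta(G_B(l)+l)}\big\rangle\le C^M .$$
Since $h\ge1$, a large constant $C_2$ satisfies
$$\tilde Q\{Y\le C_1M,\ G+l>C_2M\}\le(z_*/z_0)^{C_1M}C^Me^{-\eta C_2M}\le e^{-M}.$$
Neither $C_1$ nor $C_2$ depends on $U$. Let $\mathcal G=\{Y\le C_1M,\ G+l\le C_2M\}$. We have shown that $\tilde Q(\mathcal G^c)$ decays faster than every power of $M$.

Let $U\ge C_1$, so that $0\le n-Y\le CM$ on $\mathcal G$. By (12) and (A.1),
$$CM^2\Pr\{\mathbf X\}\ge\sum_{l\le C_2M}\ \sum_{l'\le CM}\Pr\{Y_1(l')+Y_B(l)\ge n\}\ge c\,z_*^{-n}h\,\tilde Q(\mathcal G).$$
In the other direction, $\langle z_*^{Y_1(l')}\rangle=z_*$ for every $l'$. The conditional form of (12) and the Chernoff bound therefore give
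$$\Pr\{\mathbf X,\ L\le C_0M,\ \hat G>C_2M\}\le CM\,z_*^{-n}h\,\tilde Q(\mathcal G^c).$$
Dividing the two estimates and using (11), we obtain $\Pr\{\hat G>C_2M\mid\mathbf X\}\to0$, as required.
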